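# THE EXACT NUMBER OF CONVEX PROGRAMS NEEDED TO APPROXIMATE A CONCAVE VECTOR-MAXIMIZATION PROBLEM, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of $k\ge 2$ increasing continuous concave homogeneous criteria, each with its own block of variables, over a compact convex normal set with nonempty interior. A method learns about this set by solving convex programs over it, each of which returns a solution and a separating price vector. For every $k$ and every $0<\rho<1$, we determine exactly how many programs a deterministic method needs, in the worst case, to approximate the outcome set within the factor $\rho$. The answer is the least number $N(k,\rho)$ of spherical caps of radius $\arccos\sqrt\rho$ that cover the nonnegative part of the unit sphere of $R^k$. It is attained by a list of Cobb-Douglas programs fixed in advance. The worst-case size of the smallest approximation is governed instead by spherical packings. As an application, maximizing a concave function over the weakly efficient set, with efficiency relaxed by the factor $\rho$, takes between $N(k,\rho)$ and $2N(k,\rho)$ programs in the same model.

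*2020 Mathematics Subject Classification:* 90C29, 90C26, 90C60, 49N15, 52C17.

*Keywords:* Conjugate duality, weakly efficient set, oracle complexity, spherical covering, spherical code.

## 1. Introduction

Thach [22] attached to a function $f:R^n_+\to R_+$ the conjugate
$$f^*(p)=\frac{1}{\sup\{f(x):\ p^Tx\le 1,\ x\ge 0\}},\qquad p\in R^n_+,$$
and used it to dualize Leontief production problems. Thach and Thang carried this duality over to vector problems with polyhedral concave criteria [24] and applied it to Cobb-Douglas criteria [25]. Thang and Truong [26] treated all increasing continuous concave homogeneous criteria $f_1,\dots,f_k$. They characterized the positive weakly Pareto efficient points by the dual equation
$$\sum_{i=1}^k f_i(x^i)f_i^*(p^i)=1. \tag{1.1}$$
With it they turned optimization over the weakly efficient set into a monotonic problem in $p$, where each function value costs one convex program.

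Optimization over an efficient set is NP-hard even for linear data [16], and dual reductions such as those of [23, 25, 26] aim to replace it by a manageable number of convex programs. They do not say how many programs are needed. The same question arises for the more basic task of approximating the efficient outcomes.

For that task, with fixed $k$ and error $\varepsilon\to0$, the order $\varepsilon^{-(k-1)/2}$ goes back to Dudley [9] and Bronshtein and Ivanov [5]. Several adaptive methods attain it (see [2, 14, 21]). For variable $k$, approximating polytopes with $e^{O(k)}\varepsilon^{-(k-1)/2}$ vertices exist [20], and Barvinok [4] obtained existence bounds for coarse approximations. Multiplicative approximations of Pareto sets are studied in [6, 8, 12]. To our knowledge, none of this work identifies the optimal number of programs, or an exactly optimal method, for general $k$ and a given accuracy.

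We obtain both from (1.1). Let $N(k,\rho)$ be the covering number defined in the abstract. In the model of Section 3.1, where one step is one arbitrary convex program over the feasible set, we prove the following.

* The best deterministic method approximates the outcome set within the factor $\rho$ in exactly $N(k,\rho)$ steps in the worst case. Choosing the programs adaptively does not save a single step (Theorem 3.2).
* Optimization over the weakly efficient set, with no loss in the objective and efficiency relaxed by the factor $\rho$, takes between $N(k,\rho)$ and $2N(k,\rho)$ deterministic steps (Theorem 4.2). In both tasks randomization saves at most a factor $O(k\log 2N)$.
* The worst-case number of points in a smallest approximation lies between two spherical packing numbers, up to explicit factors (Theorem 3.4). For $\rho$ close to 1, it is smaller than $N(k,\rho)$ by a factor exponential in $k$ (Corollary 3.5).

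These results count convex programs or points, not arithmetic operations.

The main idea is that the square roots of the $k$ terms of (1.1) form a unit vector. This vector can be prescribed at will, and the angle between two such vectors controls how well the two solutions approximate each other, whatever the problem.

Several ingredients are known. Prescribing the terms is a form of Lozanovskii's factorization [17]; see also [7, 10, 25]. Inequality (2.7) is the elementary half of a variational formula for the Hellinger affinity [1]. Transferring a fixed net to a convex body is the idea of [5, 9], where the Euclidean projection is used. Answering queries as for a ball is a standard way to prove lower bounds [3].

Section 2 relates the duality to spherical coverings. Section 3 treats the approximation of the outcome set, and Section 4 gives the application to the weakly efficient set.

## 2. Conjugate Duality and Spherical Coverings

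Throughout, $k\ge2$ and $0<\rho<1$ unless stated otherwise. The letter $C$ denotes positive absolute constants and $|\cdot|$ is the Euclidean norm. Inequalities between vectors, including strict ones, are componentwise. Put
$$S=\{u\in R^k_+:\ |u|=1\},\qquad B=\{y\in R^k_+:\ |y|\le 1\}.$$

A subset of a nonnegative orthant is *normal* if with each $x$ it contains all $x'$ with $0\le x'\le x$. A *convex corner* is a compact convex normal set that contains a positive vector. For a compact set $E$ of nonnegative vectors, define
$$E^\circ=\{p\ge0:\ p^Tx\le1\ \ \forall x\in E\},\qquad \operatorname{hull}E=\{x\ge0:\ x\le z\text{ for some }z\in\operatorname{conv}E\}.$$
The set $E^\circ$ is the *lower conjugate* of $E$. By the separation theorem, for $x\ge0$,
$$x\in\operatorname{hull}E\iff p^Tx\le\max_{z\in E}p^Tz\quad\forall p\ge0. \tag{2.1}$$

2.1. **The Dual Equation with Prescribed Terms.** Write $x=(x^1,\dots,x^k)\in R^n_+$ with $x^i\in R_+^{n_i}$. Let each $f_i:R^{n_i}_+\to R_+$ be increasing, continuous, concave, homogeneous of degree one and not identically zero. Then $f_i$ is superadditive, and it is positive at positive vectors. Let $X\subset R^n_+$ be a convex corner and $P=X^\circ$. The primal and dual problems of [26] are
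$$f(x)=(f_1(x^1),\dots,f_k(x^k))\to\max,\quad x\in X, \tag{2.2}$$
$$f^*(p)=(f^*_1(p^1),\dots,f^*_k(p^k))\to\max,\quad p\in P. \tag{2.3}$$
Their *outcome sets* are
$$Y=\{y\ge0:\ y\le f(x)\text{ for some }x\in X\},\qquad \Lambda=\{\lambda\ge0:\ \lambda\le f^*(p)\text{ for some }p\in P\}.$$
The set $Y$ is a convex corner. Every convex corner in $R^k$ arises in this way, with $f_i(x^i)=x^i$ and $X=Y$.

By homogeneity, $f_i^*(p^i)$ is the largest $c$ such that $cf_i(z)\le p^{iT}z$ for all $z\ge0$. In particular, $f_i^*$ is an infimum of linear functions, and
$$H(x,p):=f(x)^Tf^*(p)\le p^Tx\le1,\qquad x\in X,\ p\in P. \tag{2.4}$$
For $0<\rho\le1$, we call $x\in X$ *$\rho$-efficient* if no $x'\in X$ satisfies $\rho f(x')>f(x)$. The 1-efficient points are the weakly Pareto efficient points.

**Lemma 2.1.** *If $U\subset R^n_+$ is convex and disjoint from $X$, there is $p\in P$ with $p^Tx\ge1$ for all $x\in U$.*

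*Proof.* We may assume $U\neq\emptyset$. Since $X$ is normal, $U$ is disjoint from $X-R^n_+$. Hence some $p\ne0$ satisfies $\sup_{X-R^n_+}p^Tx\le\inf_Up^Tx$. The supremum is finite, so $p\ge0$. It is positive because $X$ contains a positive vector, and we scale it to 1. □

We also use the following consequence of homogeneity. If $F\ge0$ is homogeneous on $R^n_+$ and $p\ge0$, then
$$\big(p^Tx\ge1\text{ whenever }F(x)>1\big)\ \Longrightarrow\ F(x)\le p^Tx\quad\forall x\ge0. \tag{2.5}$$
The next proposition is essentially the duality theorem of [24, 26], in the form we need.

**Proposition 2.2.** *We have $\Lambda=Y^\circ$. For $0<\rho\le1$, a point $x\in X$ is $\rho$-efficient if and only if $H(x,p)\ge\rho$ for some $p\in P$.*

*Proof.* By (2.4), $\Lambda\subset Y^\circ$. Let $\lambda\in Y^\circ$ and $F=\lambda^Tf$. Lemma 2.1 for $U=\{F>1\}$ and (2.5) give $p\in P$ with $F(x)\le p^Tx$ on $R^n_+$. Taking $x$ with one nonzero block, we get $\lambda_i\le f_i^*(p^i)$. So $\lambda\in\Lambda$.

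If $H(x,p)\ge\rho$ and $\rho f(x')>f(x)$, then $H(x',p)>1$, and so $x'\notin X$. Conversely, let $x$ be $\rho$-efficient. The convex set $\{y:\rho y>f(x)\}$ is disjoint from $Y$. Lemma 2.1, applied to $Y$, gives $\lambda\in Y^\circ=\Lambda$ with $\lambda^Ty\ge1$ on this set. Thus $\lambda^Tf(x)\ge\rho$, and we take $p\in P$ with $f^*(p)\ge\lambda$. □

For $v\in S$, consider the Cobb-Douglas program
$$\max\ G_v(x)=\prod_{i:\,v_i>0}f_i(x^i)^{v_i^2},\quad s.t.\ \ x\in X. \tag{2.6}$$
The function $G_v$ is concave and homogeneous, and its maximum on $X$ is positive. Let $x_v$ be any optimal solution. Let $p_v\in P$ be any vector such that $p_v^Tx\ge1$ whenever $G_v(x)>G_v(x_v)$; one exists by Lemma 2.1.

**Proposition 2.3.** (cf. [7, 10, 17]) *We have $f_i(x_v^i)f_i^*(p_v^i)=v_i^2$ for $i=1,\dots,k$. In particular, $(x_v,p_v)$ solves (1.1).*

*Proof.* By (2.5), $G_v(x)\le G_v(x_v)\,p_v^Tx$ on $R^n_+$. Fix $i$ with $v_i>0$, so that $f_i(x_v^i)>0$. Apply this inequality to the point obtained from $x_v$ by adding $tz$ to its $i$-th block, where $z\ge0$ and $t>0$. By superadditivity,
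$$\Big(1+t\,\frac{f_i(z)}{f_i(x_v^i)}\Big)^{v_i^2}\le1+t\,p_v^{iT}z.$$
Comparing derivatives at $t=0$ gives $v_i^2f_i(z)/f_i(x_v^i)\le p_v^{iT}z$. Hence $f_i(x_v^i)f_i^*(p_v^i)\ge v_i^2$, and this also holds when $v_i=0$. Since $\sum_i v_i^2=1$, inequality (2.4) forces equality for every $i$. □

For $y,\lambda\in R^k_+$, let $\sqrt{y\lambda}$ be the vector with entries $\sqrt{y_i\lambda_i}$. The Cauchy-Schwarz inequality gives, for nonnegative vectors,
$$\Big(\sqrt{y\lambda}^{\,T}\sqrt{y'\lambda'}\Big)^2=\Big(\sum_i\sqrt{y_i\lambda'_i}\,\sqrt{y'_i\lambda_i}\Big)^2\le(y^T\lambda')\,(y'^T\lambda). \tag{2.7}$$

A finite set $V\subset S$ is a *$\rho$-cover* if every $u\in S$ satisfies $(u^Tv)^2\ge\rho$ for some $v\in V$. Let $N(k,\rho)$ be the least size of a $\rho$-cover. Centers outside $S$ would not help, since a center can be replaced by its normalized positive part.

**Theorem 2.4.** *Let $V$ be a $\rho$-cover, $E=\{f(x_v):v\in V\}$ and $E^*=\{f^*(p_v):v\in V\}$. Then*
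$$\rho Y\subset\rho\,(E^*)^\circ\subset\operatorname{hull}E\subset Y,\qquad \rho\Lambda\subset\rho\,E^\circ\subset\operatorname{hull}E^*\subset\Lambda.$$

*Proof.* Only the middle inclusions need proof. Let $y\in(E^*)^\circ$ and suppose that $\rho y\notin\operatorname{hull}E$. By (2.1) there is $\lambda\ge0$ with $\lambda^Ty=1$ and $\lambda^Tf(x_v)<\rho$ for all $v\in V$. The vector $u=\sqrt{y\lambda}$ lies in $S$, so $(u^Tv)^2\ge\rho$ for some $v\in V$. By Proposition 2.3 and (2.7),
$$\rho\le(u^Tv)^2\le\big(y^Tf^*(p_v)\big)\big(\lambda^Tf(x_v)\big)<\rho,$$
a contradiction. For the second chain, exchange $f(x_v)$ and $f^*(p_v)$. □

**Example 2.5.** Let $g_1,\dots,g_k$ be nonnegative continuous concave functions on a compact convex set $\Omega$, none identically zero. They need not be homogeneous or depend on separate variables. The set $Y=\operatorname{hull}g(\Omega)$ is a convex corner, so Theorem 2.4 applies with $X=Y$. Hence the outcomes of maximizers of $\prod_ig_i^{v_i^2}$ over $\Omega$, one for each $v\in V$, approximate $Y$ within the factor $\rho$.

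2.2. **Covering and Packing Numbers.** We now describe the size of $N(k,\rho)$.

**Example 2.6.** For $k=2$, the set $S$ is an arc of length $\pi/2$, so
$$N(2,\rho)=\Big\lceil\frac{\pi}{4\arccos\sqrt\rho}\Big\rceil.$$
Thus eight fixed programs (2.6) give $\rho=0.99$ for every problem with two criteria.

A *$\rho$-code* is a subset of $S$ whose distinct elements have inner products at most $\rho$. Let $A(k,\rho)$ be the largest size of a $\rho$-code.

Put $m=k-1$. Let $\kappa_m$ be the volume of the unit ball of $R^m$, and let $\vartheta_m$ and $\delta_m$ be the optimal covering and packing densities of equal balls in $R^m$. Consider a Jordan measurable set of volume $W>0$ in $R^m$. As $r\to0$, it needs $(\vartheta_m+o(1))W/(\kappa_mr^m)$ covering balls of radius $r$, and its largest $2r$-separated subset has $(\delta_m+o(1))W/(\kappa_mr^m)$ points [15]. These classical formulas pass to $S$ by cutting it into nearly flat pieces. For fixed $k$ and $\varepsilon\to0$, they give
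$$N(k,1-\varepsilon)\sim\vartheta_m\,\omega_k\,\varepsilon^{-m/2},\qquad A(k,1-\varepsilon)\sim2^{m/2}\delta_m\,\omega_k\,\varepsilon^{-m/2},\qquad \omega_k=\frac{k\kappa_k}{2^k\kappa_{k-1}}. \tag{2.8}$$
The following estimate is uniform in both parameters.

**Proposition 2.7.** *For $k^{-1/2}\le\rho<1$,*
$$C^{-1}k\rho^2\log\frac1{\rho(1-\rho)}\ \le\ \log N(k,\rho)\ \le\ Ck\rho^2\log\frac1{\rho(1-\rho)}.$$

*Proof.* Put $\varepsilon=1-\rho$. By the usual volume argument, for $r\le 1$ the nonnegative unit sphere of $R^t$ has an $r$-net of at most $(3/r)^t$ points. Taking $t=k$ and $r=\sqrt\varepsilon$ gives $N(k,\rho)\le(3/\sqrt\varepsilon)^k$. This proves the upper bound for $\rho>1/8$.

Let $\rho\le1/8$ and $t=\lceil16\rho^2k\rceil$, so that $t\le17\rho^2k\le k$. If $u\in S$ is not covered by $k^{-1/2}(1,\dots,1)$, then $\sum_i u_i<\sqrt{\rho k}$. Let $b$ be the sum of the squares of the $t$ largest entries of $u$. The other entries are at most $\sqrt{b/t}$, so
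$$1\le b+\sqrt{b\rho k/t}.$$
This forces $b\ge4\rho$, since otherwise both terms are less than $1/2$. A 1-net of the nonnegative unit sphere on these $t$ coordinates therefore contains $v$ with $u^Tv\ge\sqrt b/2\ge\sqrt\rho$. Hence $N(k,\rho)\le1+\binom kt3^t\le1+\rho^{-2t}$, which completes the upper bound.

A cap of radius $\arcsin\sqrt\varepsilon$ has at most half the area of a sphere of radius $\sqrt\varepsilon$. Since $S$ is the fraction $2^{-k}$ of the unit sphere, $N(k,\rho)\ge(4\varepsilon)^{-(k-1)/2}$. This proves the lower bound for $\varepsilon\le1/16$.

Let $\varepsilon>1/16$. If $\rho k<16$, then $k<256$ and $\rho>1/16$. It then suffices to note that $N(k,\rho)\ge2$, because every $v\in S$ has an entry with $v_i^2\le1/k<\rho$.

If $\rho k\ge16$, put $s=\lfloor\rho k/16\rfloor$, $\sigma=s/k$ and $L=\log(1/\sigma)$. We have
$$\log\big(1+\sigma(e^\tau-1)\big)\le2\sigma\tau+2\tau^2/L,\qquad\tau\ge0.$$
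Indeed, the left side is at most $2\sigma\tau$ for $\tau\le1$, at most $e^{-L/2}\le1/L$ for $1<\tau<L/2$, and at most $\tau$ for $\tau\ge L/2$.

Let $J$ be a uniformly random $s$-element subset of $\{1,\dots,k\}$. It contains a given set of $j$ indices with probability at most $\sigma^j$. Expanding the product, we get for $v\in S$ and $h>0$
$$\mathbb E\,e^{h\sum_{i\in J}v_i}\le\prod_i\big(1+\sigma(e^{hv_i}-1)\big)\le\exp\big(2\sigma h\sqrt k+2h^2/L\big).$$
Here $2\sigma\sqrt k\le\frac12\sqrt{\rho s}$. Markov's inequality with $h=L\sqrt{\rho s}/8$ shows that $\sum_{i\in J}v_i\ge\sqrt{\rho s}$ has probability at most $e^{-\rho sL/32}$. This is the probability that $v$ covers the normalized indicator vector of $J$. Therefore
$$\log N(k,\rho)\ge\rho sL/32\ge2^{-10}k\rho^2\log(16/\rho).$$
Since $16/\rho\ge1/(\rho\varepsilon)$, the lower bound follows. □

We shall also need a standard rounding lemma. It rests on the $\varepsilon$-net theorem [18, Theorem 10.2.4]: for a probability measure on a finite subset of $R^k$ and $M\ge1$, some $CkM\log2M$ points of that subset meet every half-space of measure at least $1/M$.

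**Lemma 2.8.** *Let $U,W\subset R^k$ with $W$ compact, and let $c\in R$ and $M\ge1$. Suppose that for every finitely supported probability measure $\mu$ on $U$ there is $w\in W$ with $\mu\{u:u^Tw\ge c\}\ge1/M$. Then there are at most $CkM\log2M$ points of $W$ such that every $u\in U$ satisfies $u^Tw\ge c$ for one of them.*

*Proof.* If $U$ is finite, the minimax theorem gives a finitely supported probability measure on $W$ under which each half-space $\{w:u^Tw\ge c\}$, $u\in U$, has measure at least $1/M$. The $\varepsilon$-net theorem then gives the points. In general, the tuples of the stated length that serve a given $u$ form a closed subset of a compact power of $W$. These subsets have the finite intersection property, so they have a common element. □

## 3. Approximation of the Outcome Set

3.1. **The Number of Convex Programs.** A *method* knows the functions of the problem, but it learns about $X$ only through steps. In one *step* it chooses a closed convex set $Z\subset R^n_+$ and a continuous concave function $g$ on $Z$, and poses the program
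$$\max g(x),\quad s.t.\ \ x\in X\cap Z.$$
The *reply* is an optimal solution $x$ and a price vector $p\in P$ with $p^Tx'\ge1$ on the set
$$U=\{x'\in Z:\ g(x')>g(x)\}.$$
If the program is infeasible, the reply says so and gives such a $p$ for $U=Z$. If $U$ is empty, then $p=0$.

A reply always exists by Lemma 2.1. If the program is feasible and $U\ne\emptyset$, then $x$ lies in the closure of $U$ by concavity, so $p^Tx=1$.

Weighted sums, Chebyshev and constraint scalarizations, projections onto $X$, and the subproblems of [26] are all steps. Each step may depend on all earlier replies, and other computation is free. A deterministic method must be correct whichever replies it receives. A randomized method must be correct with probability at least $2/3$, for every $X$ and every rule of replying.

The lower bounds use the following observation.

**(T)** *A reply $(x,p)$ for $X$ is also a reply for a convex corner $X'$, provided that $x\in X'$ and $X'\subset\operatorname{hull}(X\cup\{a\})$ for some $a\ge0$ with $p^Ta<1$.*

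For an infeasible program the condition on $x$ is omitted. To prove (T), note that every $x'\in X'$ satisfies $x'\le(1-t)z+ta$ for some $z\in X$ and $0\le t\le1$. Thus $p^Tx'\le1$, and equality implies $t=0$ and $x'\in X$. So $p\in (X')^\circ$, and $U$ is disjoint from $X'$.

**Lemma 3.1.** *Consider any task in this model. Suppose that there is a convex corner $X_0$, each of whose replies is assigned a direction $v\in S$, with the following property. For all $w\in S$ and $0<\gamma<\sqrt\rho$ there are convex corners $X'$ and $X''$ such that*

(i) *every reply for $X_0$ whose direction satisfies $w^Tv<\gamma$ is a reply for both $X'$ and $X''$;*

(ii) *no output is correct for both $X'$ and $X''$.*

*Then every deterministic method needs at least $N(k,\rho)$ steps on $X_0$. Every randomized method that uses at most $T\ge1$ steps satisfies $N(k,\rho)\le CkT\log2T$.*

*Proof.* Suppose that a deterministic method stops on $X_0$ after fewer than $N(k,\rho)$ steps. The directions of the replies do not form a $\rho$-cover. So there are $w\in S$ and $0<\gamma<\sqrt\rho$ with $w^Tv<\gamma$ for all of them. By (i), the same run is possible on $X'$ and on $X''$. This contradicts (ii).

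For a randomized method, apply Lemma 2.8 with $U=W=S$, $c=\sqrt\rho$ and $M=3T$. Either the asserted inequality holds, or there is a finitely supported $\mu$ with
$$\mu\{w:\ w^Tv\ge\sqrt\rho\}<1/(3T)\qquad\forall v\in S.$$
In the second case, since $S$ is compact and the support is finite, the same holds with some $\gamma<\sqrt\rho$ in place of $\sqrt\rho$.

Fix a rule of replying for $X_0$, and use its replies for $X'$ and $X''$ whenever (i) permits. Draw $w$ from $\mu$, independently of the method. With probability greater than $2/3$, all directions in the run on $X_0$ satisfy $w^Tv<\gamma$, and then the outputs on $X'$ and $X''$ coincide. By (ii), for some $w$ the two success probabilities have sum less than $4/3$. This is a contradiction. □

**Theorem 3.2.** *Consider the task of finding a set $\widehat Y$ with $\rho Y\subset\widehat Y\subset Y$ for problems (2.2) with $k$ criteria. The least worst-case number of steps of a deterministic method is exactly $N(k,\rho)$. It is attained by solving (2.6) for the vectors $v$ of a smallest $\rho$-cover. A randomized method that uses at most $T\ge1$ steps satisfies $N(k,\rho)\le CkT\log2T$.*

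*Proof.* The upper bound is Theorem 2.4 with $\widehat Y=\operatorname{hull}E$.

For the lower bounds, take $n=k$, $f(x)=x$ and $X_0=B$, so that $P=B$. In a reply, either $x$ is absent, or $p=0$, or $p^Tx=1$. In the last case $p=x\in S$. So in every case the vectors of the reply lie on a segment $[0,v]$ with $v\in S$, and we take $v$ as the direction.

Given $w$ and $\gamma$, put
$$X'=\{y\in B:\ w^Ty\le\gamma\},\qquad X''=\operatorname{hull}\big(B\cup\{w/\gamma\}\big).$$
If $w^Tv<\gamma$, then $x\in X'\subset X''$ and $p^T(w/\gamma)<1$. Condition (i) follows from (T), with $a=0$ for $X'$ and $a=w/\gamma$ for $X''$.

A common correct output would give $\rho X''\subset X'$. Then $\rho w/\gamma\in X'$, that is, $\rho\le\gamma^2$, which is false. So (ii) holds and Lemma 3.1 applies. □

**Example 3.3.** Weighted sums cannot replace the programs (2.6). Fix any finite list of nonzero weight vectors in $R^k_+$, and let $X=\operatorname{diag}(M,M^2,\dots,M^k)B$. After $X$ is rescaled to $B$, the directions of all replies tend to coordinate vectors as $M\to\infty$. The proof above, with $w=k^{-1/2}(1,\dots,1)$, shows that the list guarantees no factor $\rho>1/k$. A single program (2.6), with $v=w$, already gives $\rho=1/k$.

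3.2. **The Number of Solutions.** If $X$ is known, fewer points may suffice than a method has to compute. Let $D(k,\rho)$ be the least integer $D$ such that every problem (2.2) with $k$ criteria has points $x_1,\dots,x_D\in X$ with
$$\rho Y\subset\operatorname{hull}\{f(x_1),\dots,f(x_D)\}.$$
This is the worst-case size of a smallest approximate convex Pareto set in the sense of [8].

**Theorem 3.4.** *For $0<\sigma<\rho<1$,*
$$\frac{\rho-\sigma}{1-\sigma}\,A(k,\sigma)\ \le\ D(k,\rho)\ \le\ Ck^3(\log k)\,A(k,\rho).$$

*Proof.* Let $\Gamma=\{\lambda\ge0:\max_{y\in Y}\lambda^Ty=1\}$. By (2.1), a finite set $E\subset Y$ satisfies $\rho Y\subset\operatorname{hull}E$ exactly when every $\lambda\in\Gamma$ is *served* by some $y\in E$, meaning that $\lambda^Ty\ge\rho$. Every point of $Y$ is dominated by some $f(x)$, so it is enough to count points of $Y$.

For the lower bound, let $w_1,\dots,w_A$ be a largest $\sigma$-code. Take
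$$X=Y=\operatorname{hull}\{w_1,\dots,w_A,\sigma e_1,\dots,\sigma e_k\},$$
where the $e_i$ are the coordinate vectors. Each $w_j$ belongs to $\Gamma$. Any $y\in Y$ is dominated by a convex combination of the listed vectors. If $t_j$ is the coefficient of $w_j$, then $w_j^Ty\le t_j+(1-t_j)\sigma$. So $y$ serves $w_j$ only if $t_j\ge(\rho-\sigma)/(1-\sigma)$. One point therefore serves at most $(1-\sigma)/(\rho-\sigma)$ of the $w_j$, and the lower bound follows.

For the upper bound, we first divide $S$ into small pieces. Put $s=\sqrt{2(1-\rho)}$, so that $\rho$-codes are the subsets of $S$ with mutual distances at least $s$. For $j=0,\dots,k$, the set
$$\{u\in R^k:\ \lfloor u_i/s\rfloor\not\equiv j\pmod{k+1}\ \text{ for all }i\}$$
is a union of cubes of side $ks$ at mutual distances at least $s$. By the pigeonhole principle, these $k+1$ families of cubes cover $R^k$.

For a cube $Q$ that meets $S$, let $A_Q$ be the largest size of a $\rho$-code in $Q$. Dividing $Q$ into cubes of side $s/k$ shows that $A_Q\le k^{2k}$. Codes from different cubes of one family combine into a code, so
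$$\sum_QA_Q\le(k+1)A(k,\rho). \tag{3.1}$$

For each $\lambda\in\Gamma$, choose $y(\lambda)\in Y$ with $\lambda^Ty(\lambda)=1$, and put $u(\lambda)=\sqrt{y(\lambda)\lambda}\in S$. Let $\Gamma_Q=\{\lambda\in\Gamma:u(\lambda)\in Q\}$. Call $\lambda$ and $\lambda'$ *joined* if $y(\lambda')$ serves $\lambda$ or $y(\lambda)$ serves $\lambda'$. Every $\lambda$ is joined to itself. If $\lambda$ and $\lambda'$ are not joined, then (2.7) gives $u(\lambda)^Tu(\lambda')<\rho$. Hence $\Gamma_Q$ has at most $A_Q$ pairwise unjoined elements.

The Motzkin-Straus theorem [19] says that, in a finite graph with independence number $\alpha$, two independent samples from any distribution are equal or adjacent with probability at least $1/\alpha$. Let $\lambda,\lambda'$ be independent samples from a finitely supported measure $\mu$ on $\Gamma_Q$. They are joined with probability at least $1/A_Q$. By symmetry, $y(\lambda')$ serves $\lambda$ with probability at least $1/(2A_Q)$. So some point of $Y$ serves a set of $\mu$-measure at least $1/(2A_Q)$. (This step is the bound on fractional domination in digraphs from [11].)

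By Lemma 2.8, all of $\Gamma_Q$ is served by at most $CkA_Q\log4A_Q\le Ck^2(\log k)A_Q$ points of $Y$. Summing over $Q$ and using (3.1) finishes the proof. □

**Corollary 3.5.** *Let $m=k-1$. For fixed $k$ and all sufficiently small $\varepsilon>0$,*
$$\frac1{2(k+1)}\ \le\ \frac{D(k,1-\varepsilon)}{2^{m/2}\delta_m\,\omega_k\,\varepsilon^{-m/2}}\ \le\ Ck^3\log k.$$
*Moreover, as $k\to\infty$,*
$$\limsup_{\varepsilon\to0}\frac{D(k,1-\varepsilon)}{N(k,1-\varepsilon)}\le2^{-(0.099-o(1))k}.$$

*Proof.* Apply Theorem 3.4 with $1-\sigma=(1+1/k)\varepsilon$, and use (2.8) and $(1+1/k)^{m/2}<2$. The second assertion follows from (2.8), from $\vartheta_m\ge1$, and from the Kabatiansky-Levenshtein bound $\delta_m\le2^{-(0.599-o(1))m}$ [13]. □

Thus, at high accuracy, finding the worst-case size of convex Pareto sets up to a factor polynomial in $k$ is equivalent to finding the density of sphere packings up to such a factor.

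## 4. Optimization over the Weakly Pareto Efficient Set

Let $X_{WE}$ be the set of weakly Pareto efficient points of (2.2); it is nonempty and compact. Let $q$ be continuous and concave on $R^n_+$. We consider
$$q^*=\max\{q(x):\ x\in X_{WE}\}. \tag{4.1}$$
A *$\rho$-solution* of (4.1) is a $\rho$-efficient point $x\in X$ with $q(x)\ge q^*$. Only efficiency is relaxed, while feasibility and the objective value are not.

Thang and Truong [26] reduce (4.1) to maximizing over $P$ the increasing function
$$\theta(p)=\max\{q(x):\ x\in X,\ H(x,p)\ge1\}.$$
We put $\max\emptyset=-\infty$, since $q$ need not be positive here. The next theorem replaces the search over $P$ by a finite list that does not depend on $q$.

**Theorem 4.1.** *Let $V$ be a $\rho$-cover. For $v\in V$, consider the convex programs*
$$\theta(p_v/\rho)=\max\{q(x):\ x\in X,\ H(x,p_v)\ge\rho\}, \tag{4.2}$$
$$\max\Big\{q(x):\ x\in X,\ p\in P,\ \sum_{i=1}^kv_i\sqrt{f_i(x^i)f_i^*(p^i)}\ge\sqrt\rho\Big\}. \tag{4.3}$$
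*In either family, an optimal $x$ of a program with the largest value is a $\rho$-solution of (4.1).*

*Proof.* The geometric mean of two nonnegative concave functions is concave, and each $f_i^*$ is upper semicontinuous. So both feasible sets are convex and compact. They contain $x_v$ and $(x_v,p_v)$, respectively.

A feasible pair of (4.3) satisfies $H(x,p)\ge\rho$ by the Cauchy-Schwarz inequality. By Proposition 2.2, every feasible $x$ of either program is therefore $\rho$-efficient.

Let $\bar x$ solve (4.1), and choose $\bar p\in P$ with $H(\bar x,\bar p)=1$. Then $u=\sqrt{f(\bar x)f^*(\bar p)}$ lies in $S$, so $u^Tv\ge\sqrt\rho$ for some $v\in V$. For this $v$, the pair $(\bar x,\bar p)$ is feasible for (4.3). By (2.7) and (2.4),
$$\rho\le(u^Tv)^2\le H(\bar x,p_v)\,H(x_v,\bar p)\le H(\bar x,p_v),$$
so $\bar x$ is feasible for (4.2). In each family the largest value is thus at least $q^*$. □

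The proof is unchanged if, in (4.1)-(4.3), $x$ is restricted to a compact convex set whose normal hull is $X$. That is the setting of [26, Section 3]. The family (4.3) solves the problem with $N(k,\rho)$ independent convex programs over $X\times P$. For programs over $X$ alone, we obtain the complexity within a factor of two.

**Theorem 4.2.** *In the model of Section 3.1, the least worst-case number of steps in which a deterministic method finds a $\rho$-solution of (4.1) lies between $N(k,\rho)$ and $2N(k,\rho)$. A randomized method that uses at most $T\ge1$ steps satisfies $N(k,\rho)\le CkT\log2T$. The lower bounds hold even when $n=k+1$ and $q,f_1,\dots,f_k$ are linear.*

*Proof.* For the upper bound, solve (2.6) and then (4.2) for each $v$ in a smallest $\rho$-cover.

For the lower bounds, write $x=(y,t)\in R^k_+\times R_+$, with $t$ in the last block. Take
$$f(y,t)=y,\qquad q(y,t)=t,\qquad X_0=\{(y,t)\ge0:\ |y|+t\le1\}.$$
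Then $X_0^\circ=B\times[0,1]$. Consider a reply $x=(y,t)$, $p=(\lambda,\nu)$. If $p^Tx=1$, then
$$1=\lambda^Ty+\nu t\le|\lambda||y|+\nu t\le1,$$
so $\lambda^Ty=|\lambda||y|$. Otherwise $x$ is absent or $p=0$. In every case the vectors $y$ and $\lambda$ that occur lie on a segment $[0,v]$ with $v\in S$, and we take $v$ as the direction.

Given $w\in S$ and $0<\gamma<\sqrt\rho$, put $a=(\gamma w,\,1-\gamma^2)$ and
$$X'=X_0,\qquad X''=\operatorname{hull}\big(\{(y,t)\in X_0:\ w^Ty\le\gamma\}\cup\{a\}\big).$$
If $w^Tv<\gamma$, then $x\in X''$ and
$$p^Ta\le\gamma\,w^Tv+1-\gamma^2<1.$$
By (T), condition (i) of Lemma 3.1 holds.

Every point of $X''$ satisfies $w^Ty\le\gamma$, with equality at $a$. So $a$ is weakly efficient in $X''$, and every $\rho$-solution for $X''$ has $t\ge1-\gamma^2$. On the other hand, every $\rho$-efficient point of $X_0$ has $|y|\ge\rho$, and hence $t\le1-\rho<1-\gamma^2$. This proves (ii), and Lemma 3.1 gives both lower bounds. □

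By Proposition 2.7, for every $k\ge2$ and $k^{-1/2}\le\rho<1$, the deterministic complexity of (4.1) in this model is therefore
$$\exp\Big(\Theta\Big(k\rho^2\log\frac1{\rho(1-\rho)}\Big)\Big)$$
convex programs. The implied constants are absolute: they depend neither on the number of variables nor on the scaling of the data.
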